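# Bayes-Optimal Regret up to a Constant Factor for Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback comes from a paid reviewer or a laboratory test, a learner has to decide which labels are worth their price. The Bayes-optimal policy answers this question exactly, but its dynamic program is exponential in the number of arms. We give a polynomial-time policy whose Bayes regret is at most a universal constant times that of the Bayes-optimal policy. The guarantee holds for every number of arms, horizon and label cost, and for every prior with independent arms and finitely many label values. We also show that fixing the number of labels in advance can lose a factor of $\Omega(T^{1/3})$, and that for dependent arms no constant factor is efficiently achievable unless NP = RP.

## 1 INTRODUCTION

A platform that is comparing moderation rules can apply them almost for free, but it learns how well they work only by paying for reviews. It usually has prior knowledge as well: some rules are well understood, some are promising but slow to evaluate, and some are long shots. Which reviews should it buy, and when should it stop?

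Krueger et al. [2016] formalized this as a bandit in which each observed reward costs $c$. They identified the long-term value of reward information as the central problem, and proposed heuristics for it. Tucker et al. [2023] showed that the worst-case regret scales as $c^{1/3}T^{2/3}$, and that a number of labels fixed in advance attains this rate. The worst-case rate therefore cannot tell whether an algorithm values information correctly. The benchmark that can is the best policy for the prior at hand.

We show that this benchmark can be matched up to a constant factor in polynomial time (Theorem 1). The solution has two parts.

- **Which labels?** We give one sampling rule that competes with all policies at once. For any policy, the rule has a stopping time at which it has spent comparably and can recommend a comparably good arm (Theorem 2).
- **When to stop?** A logarithmic number of simulations per decision suffices to stop within a constant factor of optimally (Theorem 3).

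## 2 RELATED WORK

**Costly observations.** Seldin et al. [2014] treat paid observations in adversarial bandits. Tucker et al. [2023] and Schur et al. [2026] bound regret in stochastic bandits. None of these bounds is relative to the Bayes-optimal policy. Krueger et al. [2016] note that exact planning for $k$ Bernoulli arms takes $O(T^{2k})$ steps, that greedy rules stop too early, and that no index policy is optimal [Hay et al., 2012]. Their MCCH rule is a heuristic. BAMCP++ [Schulze and Evans, 2018] is Bayes-optimal in the limit of unbounded simulation.

**Approximating reward.** The problem is a relative of stoppable bandits [Glazebrook, 1979]. Constant-factor approximations are known for budgeted learning [Guha and Munagala, 2007, Guha, 2026] and for selection with costly information [Chawla et al., 2024]. When one inspection reveals an arm completely, the problem with arm-dependent costs is NP-hard and has an approximation scheme [Fu et al., 2023, Beyhaghi and Cai, 2023]. These results approximate total value or total cost. Regret is a difference between two nearly equal values, and a policy with 99% of the optimal reward can have linear regret.

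**Approximating regret.** The closest guarantee is that of Sellke and Valiant [2026]. With independent arms and free observations, Thompson sampling makes at most twice the optimal expected number of mistakes. That objective has no gap sizes and no stopping decision. For sampling cost plus simple regret [Chick and Frazier, 2012], Xie et al. [2026] give a rule for Bayesian optimization that is no worse than stopping immediately. To our knowledge, no efficient constant-factor guarantee for Bayes regret with costly observations was known, even for Bernoulli rewards.

**Techniques.** We borrow top-two sampling [Russo, 2016, Qin et al., 2017], inverse gap weighting [Abe and Long, 1999], and the fair-charge argument of Weber [1992]. Our analysis resembles query elimination for decision trees [Jain and Zhang, 2011] and doubling arguments for stochastic covering [Im et al., 2016]. Goldberg and Chen [2018] and AmaniHamedani et al. [2026] give approximation schemes for general stopping problems. We use a simpler test tailored to regret.

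## 3 SETTING

There are $k\ge2$ arms, a horizon $T$ and a cost $c>0$. Arm $j$ has a mean $\mu_j\in[0,1]$ and a stream of labels $X_{j,1},\dots,X_{j,T}$ from a finite alphabet. The known prior gives the joint law of each arm's mean and stream, and different arms are independent. Usually a reward distribution is drawn for each arm and the labels are i.i.d. samples from it, but our upper bounds do not need this.

In round $u$ a policy plays an arm $a_u$, and may pay $c$ to see that arm's next label. With $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, its Bayes regret is

$$\mathrm{Regret}=\mathbb E\Big[\sum_{u=1}^T\Delta_{a_u}+c\cdot(\text{number of labels})\Big].$$

Let $\mathrm{OPT}$ be the minimum over all policies. Histories are finite, so a deterministic policy attains it. The *state* of an arm is the prefix of its stream revealed so far.

**Fact 1.** *Suppose labels are revealed in order within each arm, and each decision to reveal or stop depends only on revealed labels and independent coins. Then, given the transcript, the arms are independent and each has the posterior determined by its own state.*

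Indeed, once the coins are fixed, a transcript occurs exactly when each stream has a specified prefix.

For running times, each arm is given as a Markov chain of sufficient statistics with $T+1$ layers, with a finitely supported posterior for $\mu_j$ at each state. A Bernoulli arm has $O(T^2)$ states. We count arithmetic operations and draws from explicit distributions.

## 4 THE SHADOW-AND-STOP ALGORITHM

**Theorem 1** (Constant-Factor Bayes Regret). *There is a universal constant $C\le 2\cdot10^7$ such that, for every $k$, $T$, $c$ and every prior with independent arms, Shadow-and-Stop satisfies*

$$\mathrm{Regret}\le C\cdot\mathrm{OPT}.$$

*Its running time is polynomial in $T$, $\log(2+1/c)$ and the total size of the $k$ single-arm chains.*

The algorithm works in *cycles* $t=0,\dots,T-1$, each of which buys at most five labels. Before each cycle it tests whether to stop. After stopping, it plays the arm with the largest posterior mean and buys nothing more. If the horizon arrives first, the run is cut off.

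Let $\mathcal F_t$ be the sampling history before cycle $t$. Write $m_j=\mathbb E[\mu_j\mid\mathcal F_t]$, and let the *leader* $\ell=\ell_t$ maximize $m_j$. Let $j^*$ be the best arm, with ties broken by index. Define

$$R_t=\mathbb E[\Delta_\ell\mid\mathcal F_t],\qquad w_j=\mathbb E[\Delta_\ell\mathbf 1\{j^*=j\}\mid\mathcal F_t].$$

Thus $\sum_jw_j=R_t$, and $w_j$ is the part of the leader's regret that is due to arm $j$.

### 4.1 WHICH LABELS TO BUY

Cycles are grouped into stages. Stage $i\ge0$ has $n=2^i$ cycles and begins at cycle $b=2^i-1$. At its start we choose a threshold $\theta\in[0,1]$ with

$$\sum_j\Pr(\mu_j\ge\theta\mid\mathcal F_b)\ge8,\qquad\sum_j\Pr(\mu_j>\theta\mid\mathcal F_b)\le9.\tag{1}$$

The largest $\theta$ satisfying the first inequality also satisfies the second. If $k<8$ we take $\theta=0$. During the stage, write $p_j=\Pr(\mu_j>\theta\mid\mathcal F_t)$ and $P_t=\sum_jp_j$. Each stage starts a new copy of the search in Section 4.2.

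Throughout the run we also simulate the Gittins index policy for *free* observations, with discount $\beta=1-1/(2T)$. It makes one move $g_t$ per cycle and keeps its own position in each stream.

> **Cycle $t$.**
>
> 1. Advance the search on stored labels until it halts or needs a new label.
> 2. Make four proposals:
>    - the leader $\ell$;
>    - an arm drawn with probabilities $w_j/R_t$;
>    - an arm drawn with probabilities $p_j/P_t$;
>    - the arm the search is waiting for, or its output if it has halted.
>
>    If a denominator is zero, propose $\ell$ instead.
> 3. Accept each proposed arm $j$ with probability $c/d_j$, where $d_j=c+m_\ell-m_j$.
> 4. Let $L_t$ be the set containing $g_t$ and the accepted arms. Play and label each arm of $L_t$ once.

The aim is to shadow a good policy without knowing it. A policy that removes most of the current regret must usually inspect one of the first three proposals, so our labels can be charged to its labels. The exception arises when many arms are almost tied for best, and the policy can certify whichever one is cheapest. The search handles this case. The Gittins moves control the regret that accumulates while we sample.

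### 4.2 SEARCHING FOR A SAFE ARM

The *shortfall* of arm $j$ in state $x$ is $h_j(x)=\mathbb E[(\theta-\mu_j)_+\mid x]$. The search starts from the states at cycle $b$. For bookkeeping, it is charged $c+h_j(x)$ for reading a label from state $x$.

Set $\lambda=100/(cn)$. For a level $r$, define by backward induction

$$v_j^r(x)=\begin{cases}1&\text{if }h_j(x)\le r,\\ \max\{0,\ \mathbb E[v_j^r(x')\mid x]-\lambda(c+h_j(x))\}&\text{otherwise,}\end{cases}\tag{2}$$

where $x'$ is the next state. At the end of a stream the second case is $0$. By induction, $v_j^r$ is nondecreasing in $r$.

The levels are the finitely many values taken by the functions $h_j$, in increasing order. At level $r$ the search repeats the following.

- If some arm $f$ has shortfall at most $r$, it halts and outputs $f$.
- Otherwise, if some arm $j$ has $v_j^r>0$, it makes an *attempt* on the first such arm. It reads labels of $j$ until $h_j\le r$ (success) or $v_j^r=0$ (failure).
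- Otherwise it moves to the next level.

The search halts by the last level.

**Theorem 2** (Shadowing). *Consider any deterministic policy that adaptively buys $n_j$ labels of each arm $j$ and then recommends an arm $I$. The sampling rule has an $(\mathcal F_t)$-stopping time $\tau^\circ\le T$ with*

$$c\,\mathbb E[\tau^\circ]\le2\cdot10^5\ \mathbb E\Big[\sum_jn_j(c+\Delta_j)\Big],\qquad\mathbb E[R_{\tau^\circ}\mathbf 1\{\tau^\circ<T\}]\le200\,\mathbb E[\Delta_I].$$

### 4.3 WHEN TO STOP

The time $\tau^\circ$ depends on the policy being shadowed, so we need a computable substitute. Let $V_t=TR_t$. We stop if $V_t\le c$ or $t=T$. Otherwise, for $u\ge t$, put

$$W_u=T\,\mathbb E[\Delta_{\ell_t}\mid\mathcal F_u],\qquad A_u=\sum_{v=t}^{u-1}\frac c{W_v}.$$

Here $W_u$ is the regret of keeping the current leader. It is a martingale with $W_t=V_t$ and $W_u\ge V_u$. Let $Q$ be the law of the future cycles reweighted by $W_T/W_t$. It emphasizes the futures, however rare, in which the current leader is wrong.

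Let $\gamma$ be the first $u\ge t$ at which $V_u\le W_u/4$, or $A_{u+1}>1/4$, or $u=T$. We simulate $\lceil50\ln(1/\xi)\rceil$ futures from $Q$, where $\xi=c/((1+c)T^2)$. We continue exactly when their average value of $A_\gamma+V_\gamma/W_\gamma$ is at most $7/8$.

**Theorem 3** (Stopping). *Let $J(\eta)=\mathbb E[c\eta+V_\eta]$, and let $J^*$ be its minimum over $(\mathcal F_t)$-stopping times $\eta\le T$. The time $\tau$ chosen by this test satisfies $J(\tau)\le16J^*+c$.*

The same algorithm solves Bayesian ranking and selection, where only sampling costs and the final choice matter.

**Corollary 1.** *For independent arms and a sampling cost $c'\in(0,1]$, the minimum of $\mathbb E[c'\cdot(\text{number of samples})+\Delta_I]$ can be attained up to a universal factor, in time polynomial in $1/c'$ and the size of the chains.*

## 5 LOWER BOUNDS

Both adaptive stopping and an assumption on the prior are necessary. Part (b) below is a covering reduction of the kind familiar from correlated search [Chawla et al., 2021].

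**Theorem 4.** *The following hold with $c=1$ and conditionally i.i.d. rewards.*

*(a) For each $T$ there is a prior on two independent arms with $\mathrm{OPT}\le3$, on which every policy that fixes its number of labels in advance has regret at least $T^{1/3}/8$.*

*(b) Suppose arms may be dependent, with the prior given as a list of instances. Unless NP = RP, no policy running in time polynomial in $T$ and the input size is always within a constant factor of $\mathrm{OPT}$.*

## 6 CONCLUSION

For independent arms, single-arm dynamic programs and a few simulations capture the value of reward information well enough to match the optimal regret up to a constant. The constant in our proof is very large and has not been optimized, and we make no claim about practical performance. We leave open a small constant, arm-dependent costs, and extensions to MDPs.

## A APPENDIX

### A.1 PROOF OF THEOREM 4

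*Proof.* **Fixed label counts.** Let $q=T^{-1/3}$. Arm 1 always pays $1/2$. With probability $1-q$, arm 2 always pays $0$. Otherwise it has a uniformly random type $z\in\{0,1\}$, and each reward is $z$ with probability $q$ and $1/2$ otherwise.

Labeling arm 2 until a reward differs from $1/2$ identifies the best arm. This takes at most 2 labels in expectation, each adding at most $3/2$ to the regret. Hence $\mathrm{OPT}\le3$.

A fixed count $N\ge1/(2q)$ costs at least $T^{1/3}/2$. If $N<1/(2q)$, then with probability at least $q/2$ arm 2 has a type and its first $N$ labels all equal $1/2$. On this event the type remains uniform, so every round loses $q/4$ in expectation. The regret is at least $q^2T/8=T^{1/3}/8$.

**Dependent arms.** Suppose an efficient policy attains an integer factor $\alpha$. Take a set cover instance with $n$ elements, $m$ sets and optimum $\kappa$. We find a cover of size at most $16\alpha\kappa$. We may assume $16\alpha\kappa<m$, since otherwise the collection of all sets will do. Put $q=1/(4m)$ and $T=129\alpha n^2m^2$.

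Instance $0$ has probability $1/2$, and each element $e$ has an instance of probability $1/(2n)$. There are three kinds of arms.

- Each set has an arm, which pays $1/4$ if the instance is one of its elements and $0$ otherwise.
- A safe arm always pays $1/2$.
- A risky arm pays $1/2$ with probability $1-q$. Otherwise it pays $0$ in instance $0$ and $1$ in every other instance.

Labeling an optimal cover identifies the best arm, so $\mathrm{OPT}\le2\kappa$. In instance $0$ the policy therefore buys at most $4\alpha\kappa$ labels in expectation. With probability at least $1-\frac14-mq=\frac12$, it buys at most $16\alpha\kappa$ labels and sees only $1/2$ from the risky arm.

Suppose that, with probability at least $1/4$, this happens and the labeled sets are not a cover. Then some element $e$ is left uncovered on such transcripts of total probability at least $1/(4n)$. These transcripts are equally likely in instances $0$ and $e$. The gaps of any arm in these two instances sum to at least $q/2$. So

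$$\mathrm{Regret}\ge\frac1{2n}\cdot\frac1{4n}\cdot\frac{qT}2>2\alpha m\ge\alpha\,\mathrm{OPT},$$

a contradiction. Simulating instance $0$ thus gives the desired cover with probability at least $1/4$. Approximating set cover within any constant is NP-hard [Dinur and Steurer, 2014], so NP = RP. □

### A.2 PROOF OF THEOREM 3

*Proof.* Let $U_t$ be the minimum of $\mathbb E[c(\eta-t)+V_\eta\mid\mathcal F_t]$ over stopping times $\eta\in[t,T]$. Call a test *correct* if it stops whenever $U_t=V_t$ and continues whenever $U_t<V_t/16$. We show that tests are almost always correct, and that correct tests lose at most a factor of 16.

**What does the simulation estimate?** If $V_t\le c$ or $t=T$, then $U_t=V_t$ and stopping is correct. Otherwise, changing measure term by term gives, for every stopping time $\eta$,

$$\mathbb E[c(\eta-t)+V_\eta\mid\mathcal F_t]\ \ge\ V_t\,\mathbb E_Q[A_\eta+V_\eta/W_\eta].\tag{3}$$

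The right side omits only costs paid at times when $W_v=0$. The time $\gamma$ pays no such costs, since $W_v=0$ implies $V_v\le W_v/4$. Thus (3) is an equality for $\gamma$, and

$$\Gamma:=\mathbb E_Q[A_\gamma+V_\gamma/W_\gamma]\ge U_t/V_t.$$

In particular, $\Gamma\ge1$ when $U_t=V_t$.

Now suppose $U_t<V_t/16$, and let $\eta$ attain $U_t$. By (3) and Markov's inequality, $A_\eta+V_\eta/W_\eta\le1/4$ with $Q$-probability at least $3/4$. On this event $\gamma\le\eta$, and the second and third conditions defining $\gamma$ cannot hold before $\eta$. Hence $V_\gamma/W_\gamma\le1/4$ there. Always $A_\gamma\le1/4$ and $V_\gamma/W_\gamma\le1$, so $\Gamma\le3/4$.

The simulated values lie in $[0,5/4]$. By Hoeffding's inequality, each test is incorrect with probability at most $\xi$.

**Conclusion.** Let $\tau'$ be the time obtained by reversing every incorrect answer. It is no later than the first time at which $U_t=V_t$. Until that time $ct+U_t$ is a martingale, by the Bellman equation. This remains true after adjoining the independent simulation coins. Therefore

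$$J(\tau')\le16\,\mathbb E[c\tau'+U_{\tau'}]=16J^*.$$

Finally, $\Pr(\tau\ne\tau')\le T\xi$ and $c\tau+V_\tau\le(1+c)T$. So $J(\tau)\le J(\tau')+c$. □

### A.3 PROOF OF THEOREM 2

Call the given policy the *comparator*, and run it on the same streams as the sampling rule. Put $K=\sum_jn_j(c+\Delta_j)$. Before cycle $t$, let $S$ be the set of arms $j$ for which $n_j$ exceeds the number of labels we hold. Define

$$s_j=\Pr(j\in S\mid\mathcal F_t),\qquad\rho_t=\mathbb E[\Delta_I\mid\mathcal F_t],\qquad\sigma_t=\max_q\sum_jq_js_j,$$

where $q$ ranges over the distributions of the four proposals. A large $\sigma_t$ means that some proposal is likely to be a label that the comparator also buys.

To *replay* the comparator is to run it from its first round, using known labels where possible and revealing new ones otherwise. Fact 1 applies at any stopping point of a replay. Let $\mathcal G_t$ consist of $\mathcal F_t$ and a complete replay. Then $S$ and $I$ are $\mathcal G_t$-measurable, and arms outside $S$ have the same posterior under $\mathcal G_t$ as under $\mathcal F_t$.

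**Lemma 1** (Shared Labels). $c\sum_{t<T}\mathbb E[\sigma_t]\le2\,\mathbb E[K]$.

*Proof.* Let $Y_t=\sum_{j\in L_t\cap S}(c+\Delta_j)$. Arm $j$ contributes in at most $n_j$ cycles, so $\sum_tY_t\le K$.

Fix $t$ and $j\ne\ell$. Replay the comparator, stopping just before its first new label of $j$ or $\ell$, if there is one. Let $E_j$ be the event that this label exists and belongs to $j$. Then $E_j\subseteq\{j\in S\}$ and $\Pr(E_j\mid\mathcal F_t)\ge s_j-s_\ell$. Hence

$$\begin{aligned}\mathbb E[\mathbf 1\{j\in S\}(c+\Delta_j)\mid\mathcal F_t]&\ge\mathbb E[\mathbf 1_{E_j}(c+\mu_\ell-\mu_j)\mid\mathcal F_t]&&\text{since }\mu^*\ge\mu_\ell\\&=d_j\Pr(E_j\mid\mathcal F_t)&&\text{by Fact 1}\\&\ge d_j(s_j-s_\ell).\end{aligned}$$

The resulting inequality is trivial for $j=\ell$.

For each proposal distribution $q$, fresh coins put $j$ in $L_t$ with probability at least $q_jc/d_j$. Therefore $\mathbb E[Y_t\mid\mathcal F_t]\ge c(\sum_jq_js_j-s_\ell)$. The leader is always labeled, so also $\mathbb E[Y_t\mid\mathcal F_t]\ge cs_\ell$. Adding these gives $c\sigma_t\le2\,\mathbb E[Y_t\mid\mathcal F_t]$. Now sum over $t$. □

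Next we measure the comparator's spending by a single random variable that serves for all stages. Let $H_j(x,y)=\mathbb E[(y-\mu_j)_+\mid x]$ and

$$Z=\sum_j\sum_{u=0}^{n_j-1}\Big(c+H_j\big(X_{j,1:u},\ \max_{i\ne j}\mu_i\big)\Big).$$

The event $\{n_j>u\}$ is determined by $X_{j,1:u}$ and the other arms. Given these, $\Delta_j=(\max_{i\ne j}\mu_i-\mu_j)_+$ has the displayed $H_j$ as its mean. Hence

$$\mathbb E[Z]=\mathbb E[K].\tag{4}$$

Fix a stage of length $n$ starting at cycle $b$. For the analysis, let its search run to completion on the streams, even if the stage ends sooner. Let $f$ be its output and $r$ its final level. Define $D=D_1\cup D_2$, where

- $D_1$ is the event that fewer than two arms have $\mu_j\ge\theta$;
- $D_2$ is the event that, for some $j\ne f$, the count $n_j$ exceeds the search's final position in stream $j$ and $h_j(X_{j,1:n_j})<r$.

**Lemma 2** (Search). *Conditionally on $\mathcal F_b$:*

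*(a) The expected total charge of the search is at most $cn/100$.*

*(b) With probability at least $49/50$, the shortfall of $f$ is at most $50r$ at the state where the search leaves it and at all later states.*

*(c) $\Pr(D\mid\mathcal F_b)\le2/50+\Pr(Z>cn/5000\mid\mathcal F_b)$.*

*Proof.* (a) By (2), an attempt starting from $x$ satisfies

$$\Pr(\text{success})-\lambda\,\mathbb E[\text{charge}]=v_j^{r'}(x)>0,$$

where $r'$ is its level. At most one attempt succeeds. Summing over attempts bounds the expected charge by $1/\lambda$.

(b) Given the search's transcript, the shortfall along the rest of stream $f$ is a nonnegative martingale starting at a value at most $r$. Apply the maximal inequality.

(c) If $k<8$, then $D_1$ is empty. Otherwise the number $M$ of arms with $\mu_j\ge\theta$ is a sum of independent indicators with mean at least 8. So

$$\Pr(D_1)\le e\,\mathbb E[e^{-M}]\le e^{1-8(1-1/e)}<1/50.$$

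Now condition on the search's transcript. If $r$ is the first level, $D_2$ cannot occur. Otherwise let $r^-$ be the preceding level. All arms had $v_j^{r^-}=0$ when that level ended. Every later failed attempt ended with $v_j^{r^-}\le v_j^r=0$. Hence $v_j^{r^-}=0$ for all $j\ne f$ when the search halts.

Replay the comparator from this transcript. Charge $c+h_j(x)$ for each new label of an arm $j\ne f$. Stop when such an arm reaches shortfall at most $r^-$, or when the replay ends, or just before the total charge would exceed $B=cn/5000$. By (2),

$$\sum_{j\ne f}v_j^{r^-}(\text{current state})-\lambda\cdot(\text{total charge})$$

is a supermartingale up to this time, and it starts at zero. So the probability of stopping for the first reason is at most $\lambda B=1/50$.

Outside $D_1$ we have $\max_{i\ne j}\mu_i\ge\theta$ for every $j$, so the charge of the whole replay is at most $Z$. Thus $D_2\cap D_1^c\cap\{Z\le B\}$ has probability at most $1/50$, which proves (c). □

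The last lemma shows that a comparator that avoids our proposals cannot recommend much better than the leader.

**Lemma 3** (Unshared Cycles). *Let $t$ be a cycle of the stage with $R_t>0$.*

*(a) If $m_\ell\ge\theta-R_t/2$, then $\rho_t\ge\frac{R_t}4\big(1-(5+P_t)\sigma_t\big)$.*

*(b) If $m_\ell<\theta-R_t/2$ and the search has halted by step 1 of the cycle, then*

$$\rho_t\ge\min\{r,R_t/2\}\big(1-\sigma_t-\Pr(D\mid\mathcal F_t)\big).$$

*Proof.* (a) Let $E$ be the event that $\ell\notin S$ and $\sum_{j\in S}w_j\le R_t/4$. The first two proposals give $s_\ell\le\sigma_t$ and $\sum_jw_js_j\le\sigma_tR_t$. By Markov's inequality, $\Pr(E\mid\mathcal F_t)\ge1-5\sigma_t$.

For any fixed set $U$ containing $\ell$,

$$\max_{j\in U}\mu_j\ge\mu_\ell+\Delta_\ell\mathbf 1\{j^*\in U\},$$

so $\mathbb E[\max_{j\in U}\mu_j\mid\mathcal F_t]\ge m_\ell+\sum_{j\in U}w_j$. Put $\nu=\max_{j\notin S}\mu_j$. The replay leaves the joint posterior of the arms outside $S$ unchanged. Therefore, on $E$,

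$$\mathbb E[\nu\mid\mathcal G_t]\ge m_\ell+3R_t/4\ge\theta+R_t/4.$$

On $E\cap\{I\notin S\}$, the posterior mean of $I$ is at most $m_\ell$, so $\mathbb E[\Delta_I\mid\mathcal G_t]\ge3R_t/4$.

On $E\cap\{I\in S\}$, the variables $\nu$ and $\mu_I$ are independent given $\mathcal G_t$, and $\Delta_I\ge(\nu-\theta)\mathbf 1\{\mu_I\le\theta\}$. So $\mathbb E[\Delta_I\mid\mathcal G_t]\ge\frac{R_t}4\Pr(\mu_I\le\theta\mid\mathcal G_t)$.

Together these give

$$\rho_t\ge\frac{R_t}4\Big(\Pr(E\mid\mathcal F_t)-\sum_j\Pr(j\in S,\ \mu_j>\theta\mid\mathcal F_t)\Big).$$

The replay determines whether $j\in S$ before it sees any new label of $j$. By Fact 1 the last sum equals $\sum_js_jp_j$. By the third proposal this is at most $\sigma_tP_t$.

(b) We have $\Delta_I\ge(\theta-\mu_I)_+\mathbf 1\{\max_{j\ne I}\mu_j\ge\theta\}$. The two factors are independent given $\mathcal G_t$, so

$$\mathbb E[\Delta_I\mid\mathcal G_t]\ge\mathbb E[(\theta-\mu_I)_+\mid\mathcal G_t]\cdot\Pr(D_1^c\mid\mathcal G_t).$$

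Consider the $\mathcal G_t$-measurable event $\{f\notin S\}\cap D_2^c$. If $I\notin S$, the first factor is at least $\theta-m_\ell>R_t/2$. If $I\in S$, then $I\ne f$ and $n_I$ exceeds both our position and the search's position in stream $I$. The first factor is then $h_I(X_{I,1:n_I})\ge r$. Take expectations, using $s_f\le\sigma_t$ from the fourth proposal. □

*Proof of Theorem 2.* Let $\tau^\circ$ be the first $t$ with $R_t\le200\rho_t$, or $T$ if that comes first. Then

$$\mathbb E[R_{\tau^\circ}\mathbf 1\{\tau^\circ<T\}]\le200\,\mathbb E[\rho_{\tau^\circ}]=200\,\mathbb E[\Delta_I].$$

It remains to bound $\mathbb E[\tau^\circ]$. We show that a stage usually contains a time to stop, unless its cost can be charged to the comparator.

**How long do we wait for the search?** Consider a complete stage and condition on $\mathcal F_b$. Call a cycle *waiting* if $m_\ell<\theta$ and the search has not halted by step 1. In such a cycle the search needs a new label of an arm $j$, whose state $x$ is the same for the search as for us. Since $d_j\le c+\theta-m_j\le c+h_j(x)$, we buy that label with probability at least $c/(c+h_j(x))$.

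Each waiting cycle therefore adds at least $c$ to the search's charge in expectation. By Lemma 2(a), the expected number of waiting cycles is at most $n/100$.

**What can go wrong in a stage?** Let $\Sigma_i$ be the sum of $\sigma_t$ over stage $i$. The following bounds are conditional on $\mathcal F_b$.

| Event | Probability at most | Reason |
|---|---|---|
| $P_t>450$ at some cycle | $1/50$ | (1), maximal inequality |
| $\Pr(D\mid\mathcal F_t)>1/4$ at some cycle | $8/50+4\Pr(Z>cn/5000)$ | Lemma 2(c), maximal inequality |
| The event of Lemma 2(b) fails | $1/50$ | Lemma 2(b) |
| At least $n/2$ cycles are waiting | $1/50$ | Markov's inequality |
| At least $n/2$ cycles have $\sigma_t>10^{-3}$ | $2000\,\mathbb E[\Sigma_i]/n$ | Markov's inequality |

**Termination.** Suppose none of these events occurs. Then some cycle $t$ is not waiting and has $\sigma_t\le10^{-3}$. We claim $R_t\le200\rho_t$, which is immediate if $R_t=0$.

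If $m_\ell\ge\theta-R_t/2$, Lemma 3(a) gives $\rho_t\ge R_t/8$. Otherwise the search has halted, because the cycle is not waiting. At the current state of $f$,

$$R_t/2<\theta-m_f\le h_f\le50r.$$

Lemma 3(b) then gives $\rho_t\ge\frac{R_t}{100}(1-10^{-3}-\frac14)\ge R_t/200$. In both cases $\tau^\circ\le t$.

**Conclusion.** Let $\pi_i=\Pr(\tau^\circ\ge2^i-1)$. The constant terms in the table sum to $11/50<1/4$, so

$$\pi_{i+1}\le\frac{\pi_i}4+4\Pr\Big(Z>\frac{c2^i}{5000}\Big)+\frac{2000}{2^i}\,\mathbb E[\Sigma_i].$$

This also holds for a stage that is not completed within $T$ cycles, since then $\pi_{i+1}=0$.

The finite sum $F=\sum_i2^i\pi_i$ bounds $\mathbb E[\tau^\circ]$. Multiply the recursion by $2^{i+1}$ and sum over $i$:

$$\begin{aligned}F-1&\le\frac F2+\frac{80000}c\,\mathbb E[Z]+4000\sum_t\mathbb E[\sigma_t]&&\text{since }\textstyle\sum_i2^i\mathbf 1\{2^i<y\}\le2y\\&\le\frac F2+\frac{88000}c\,\mathbb E[K]&&\text{by (4) and Lemma 1.}\end{aligned}$$

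Thus $c\,\mathbb E[\tau^\circ]\le2c+176000\,\mathbb E[K]$.

A deterministic comparator either always buys a label or never does. In the first case $c\le\mathbb E[K]$, and the theorem follows. In the second case $I$ is constant, so $\rho_0\ge R_0$ and $\tau^\circ=0$. □

### A.4 PROOF OF THEOREM 1

We use the Gittins index theorem [Gittins, 1979]. For independent finite Markov reward chains, of which one is advanced in each round, the index policy maximizes expected discounted reward. The indices are computable in polynomial time [Varaiya et al., 1985]. Here the reward of a state is its posterior mean, and states at the end of a stream are absorbing.

*Proof.* A policy with no labels has regret at least $V_0$, so $\mathrm{OPT}\ge\min\{V_0,c\}$. If $V_0\le c$, the algorithm stops at once and is optimal. We may therefore assume $c\le\mathrm{OPT}$.

Take a deterministic optimal policy as the comparator, and let $I$ maximize its final posterior mean. Then $\mathbb E[\Delta_I]\le\mathbb E[\Delta_{a_u}]$ for every round $u$. Hence

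$$\mathbb E[K]\le\mathrm{OPT},\qquad T\,\mathbb E[\Delta_I]\le\mathrm{OPT}.\tag{5}$$

**Regret of the Gittins moves.** With free observations, one can imitate the comparator for $T$ rounds, storing surplus labels, and then play $I$ forever. The discounted regret of doing so is at most $\mathrm{OPT}+2T\,\mathbb E[\Delta_I]\le3\,\mathrm{OPT}$. The index policy does at least as well, and $\beta^t\ge1/2$ for $t<T$. So

$$G:=\sum_{t<T}\mathbb E[\Delta_{g_t}]\le6\,\mathrm{OPT}.$$

The leader minimizes the posterior expected gap. This gives $R_t\le\mathbb E[\Delta_{g_t}\mid\mathcal F_t]$ and $T\,\mathbb E[R_T]\le G$.

**Cost of a cycle.** Labeling arm $j$ has conditional expected cost $d_j+R_t$. A proposal is accepted with probability $c/d_j$, so it costs at most $c+R_t$ in expectation. A whole cycle therefore costs at most $5c+5\,\mathbb E[\Delta_{g_t}\mid\mathcal F_t]$. The rounds after stopping cost at most $V_\tau$ in expectation. Cutting the run off at the horizon only removes nonnegative terms. Thus

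$$\mathrm{Regret}\le5J(\tau)+5G.$$

**Running time.** Since the posterior is a product, the quantities $m_j$, $p_j$, $w_j$, $R_t$ and $W_u$ can be computed from single-arm distribution functions in polynomial time. The threshold $\theta$ can be found by scanning the supports. The search has at most one level per state, and each level needs one backward pass through the chains.

Under $Q$, the sampling coins keep their usual law. Each label's predictive probability is multiplied by the ratio of the posterior means of $\Delta_{\ell_t}$ after and before that label. So $Q$ can be simulated one label at a time. In total, the tests simulate $O(T^2\lceil\ln(1/\xi)\rceil)$ cycles.

**Conclusion.** We have

$$\begin{aligned}J^*&\le J(\tau^\circ)\le(2\cdot10^5+200+6)\,\mathrm{OPT}&&\text{by Theorem 2, (5) and }T\,\mathbb E[R_T]\le G,\\\mathrm{Regret}&\le5(16J^*+c)+30\,\mathrm{OPT}\le2\cdot10^7\,\mathrm{OPT}&&\text{by Theorem 3.}\end{aligned}$$

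□

*Proof of Corollary 1.* Take $c=1$ and $T=\lceil1/c'\rceil$. Up to scaling and a factor of 2, the objective is $\mathbb E[N+T\Delta_I]$, where $N$ is the number of samples. Any selection procedure, cut off after $T$ rounds, gives a bandit policy with regret at most $\mathbb E[2N+T\Delta_I]$. So $\mathrm{OPT}$ is at most twice the optimal objective. Conversely, running $\tau$ full cycles and recommending the leader has objective at most $5J(\tau)\le C\cdot\mathrm{OPT}$. □
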